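# KL-Regularized Value Iteration is Minimax Optimal Where Model-Based Planning is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether KL-regularized reinforcement learning can be statistically better than solving an estimated model. We study $H$-stage Markov games with known rules and unknown independent inputs, some of which the players observe privately. The state and input spaces are arbitrary. With $A$ joint actions and returns in $[0,1]$, a stagewise form of mirror descent value iteration finds an $\varepsilon$-equilibrium of a zero-sum game from $O((H\log A+\log(1/\delta))/\varepsilon^2)$ input traces, with probability $1-\delta$. This is minimax optimal up to a universal constant. In contrast, equilibria of the empirical game have constant worst-case error at every large sample size. With entropy regularization at the best temperature, they still need $\Omega(H^2/\varepsilon^3)$ traces.

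## 1 Introduction

The benchmark for learning from a simulator is model-based planning: replace the unknown distributions by empirical ones, and solve the resulting problem. For tabular Markov decision processes (MDPs), this is nearly minimax optimal at every accuracy (Azar et al., 2013; Li et al., 2020).

Kozuno et al. (2022) showed that mirror descent value iteration (MDVI; Geist et al., 2019; Vieillard et al., 2020) matches this benchmark when the target error is small. MDVI is value iteration with Kullback–Leibler (KL) and entropy regularization. Their theorems concern the limit in which both coefficients vanish. This leaves a basic question: can KL-regularized updates achieve anything that solving the estimated model cannot, even with an entropy bonus?

In this paper, we show that they can. We consider Markov games in which each player sees a private signal before acting, such as a cost shock or a valuation. The learner knows the rules and has $K$ recorded traces of the random inputs. Our results have three consequences.

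First, the sample complexity of zero-sum games of this kind is $\Theta((H\log A+\log(1/\delta))/\varepsilon^2)$. It does not depend on the state or signal spaces, and no smoothness or function class is assumed. MDVI updates at a nonzero temperature attain it with one sample per backup, without burn-in or variance reduction. The upper bound extends to coarse correlated equilibria of general-sum games.

Second, unregularized model-based planning has no such guarantee at any sample size, however it breaks ties.

Lastly, regularizing the estimated game does not recover the optimal rate, even if the temperature is chosen with knowledge of the true game. For two actions per player and constant confidence, the comparison is as follows.

| Method | Traces needed in the worst case |
|---|---|
| Equilibrium of the empirical game | no finite bound |
| Entropy-regularized equilibrium, best temperature | $\Omega(H^2/\varepsilon^3)$ |
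| KL-regularized value iteration | $\Theta(H/\varepsilon^2)$, minimax optimal |

## 2 Related Work

Write $X$ for the number of states when it is finite.

**Learning with a generative model.** For discounted MDPs, Zurek and Chen (2026) determine the sample complexity of nonadaptive sampling up to constants. Chen et al. (2026) match it up to logarithms with a model-free method at every accuracy. For finite-horizon MDPs with rewards in $[0,1]$, Barua and Khodadadian (2026) analyze natural policy gradient. They obtain expected error $\varepsilon$ from $O(H^3\log(XA)/\varepsilon^2)$ samples per stage, state and action, and a bound free of $\log X$ for $\varepsilon\le1$. In these works, model-free methods at best match the model-based polynomial rate.

**Markov games.** In tabular zero-sum games, model-based planning has nearly optimal dependence on $X$, $H$ and $\varepsilon$ (Zhang et al., 2020). The algorithm closest to ours is Q-FTRL (Li et al., 2022). It goes backward through the stages and runs a no-regret learner at each state, with Bernstein bonuses. We borrow this stagewise organization. Their guarantee is tabular and counts individual queries. Running one no-regret learner for each private type is also standard (Hartline et al., 2015).

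**Learning from input traces.** Writing a simulator as a known function of random inputs goes back at least to Ng and Jordan (2000). Single-agent bounds in terms of the support size or dimension of the inputs are given by Guo et al. (2021), Wan et al. (2024) and Maran et al. (2026). Guo et al. also remove the support dependence under monotonicity, as do Fu and Lin (2020) for auctions. Games with a public state and independent private shocks are a standard model in empirical economics (Aguirregabiria and Mira, 2007).

**Regularization and generalization.** In stochastic convex optimization, empirical risk minimization can fail where one-pass methods succeed (Shalev-Shwartz et al., 2010). This is the closest precedent for our separation. There, adding a strongly convex regularizer restores the optimal rate. In our setting, the usual regularizers do not.

## 3 Preliminaries

Let $[N]=\{1,\dots,N\}$. All spaces are standard Borel, and all maps are measurable.

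There are $n$ players. Player $i$ has $A_i$ actions, and $A=\prod_iA_i\ge2$. Play starts from a state $x_1$. At stage $h\in[H]$, nature draws an input
$$\xi_h=(s_h^0,s_h^1,\dots,s_h^n).$$
The variables $s_h^i$ are independent across $h$ and $i$, with unknown laws $p_h^i$. Player $i$ sees the state $x_h$ and its signal $s_h^i$, and no player sees $s_h^0$. The players simultaneously choose a joint action $\mathbf a_h$. Player $i$ receives $r_h^i(x_h,\mathbf a_h,\xi_h)\ge0$, and the next state is $f_h(x_h,\mathbf a_h,\xi_h)$. From any stage and state, each player's total reward is at most $1$ along every trajectory.

The learner knows $f$ and $r$. It receives $K$ independent traces $(\xi_{k,1},\dots,\xi_{k,H})$, $k\in[K]$.

A policy for player $i$ has the form $\pi_h^i(a|x,s)$, and $J^i$ denotes that player's expected total reward. Given $K$ policy profiles $\pi_1,\dots,\pi_K$, their *stagewise mixture* $\sigma$ draws a fresh uniform $k\in[K]$ at each stage and plays $\pi_k$. Define
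$$\operatorname{Reg}_i(\sigma)=\sup_\mu J^i(\mu,\sigma^{-i})-J^i(\sigma),$$
where the deviating player does not see the current index $k$. That player faces an MDP with state $(x,s)$, so deterministic policies of the above form suffice in the supremum. If every $\operatorname{Reg}_i(\sigma)\le\varepsilon$, then $\sigma$ is an *$\varepsilon$-coarse correlated equilibrium*.

The game is *zero-sum* if $n=2$ and the two total rewards add up to $1$ on every trajectory from $x_1$. The error of a pair of policies is then
$$\operatorname{Gap}(\mu,\nu)=\sup_{\mu'}J^1(\mu',\nu)-\inf_{\nu'}J^1(\mu,\nu').$$
With $\bar\pi^i=K^{-1}\sum_k\pi_k^i$, the definitions give
$$\operatorname{Gap}(\bar\pi^1,\bar\pi^2)=\operatorname{Reg}_1(\sigma)+\operatorname{Reg}_2(\sigma).\tag{1}$$

## 4 Mirror Descent Value Iteration and Main Results

Given action values $q_k$ and a policy $\pi_k$, the KL-regularized step of MDVI maximizes $\langle p,q_k\rangle-\beta^{-1}\mathrm{KL}(p\|\pi_k)$ over distributions $p$. The maximum and the maximizer are
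$$v_k=\frac1\beta\log\sum_a\pi_k(a)e^{\beta q_k(a)},\qquad \pi_{k+1}(a)=\pi_k(a)e^{\beta(q_k(a)-v_k)}.\tag{2}$$
In the notation of Kozuno et al. (2022), this is $\alpha=1$ with finite $\beta$. We apply this step $K$ times per stage. Unlike in their algorithm, the continuation value stays fixed during these steps.

**Algorithm 1: Stagewise MDVI$(\beta,K)$.** Set $V_{H+1}^i=0$. For $h=H,\dots,1$:

1. Let $Y_h^i=r_h^i+V_{h+1}^i\circ f_h$, and let each $\pi_{1,h}^i$ be uniform.
2. For $k=1,\dots,K$ and all $i,x,s,a$, let
$$q_{k,h}^i(x,s,a)=\sum_{\mathbf a^{-i}}\ \prod_{j\in[n]\setminus\{i\}}\pi_{k,h}^j(a^j|x,s_{k,h}^j)\;Y_h^i\big(x,(a,\mathbf a^{-i}),(s,\xi_{k,h}^{-i})\big).$$
Here $(s,\xi^{-i})$ is $\xi$ with player $i$'s signal replaced by $s$. Obtain $v_{k,h}^i(x,s)$ and $\pi_{k+1,h}^i(\cdot|x,s)$ from (2).
3. Let
$$V_h^i(x)=\frac1\beta\log\Big(\frac1K\sum_{k=1}^K\exp\big(\beta v_{k,h}^i(x,s_{k,h}^i)\big)\Big).$$

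Return $\pi_1,\dots,\pi_K$ and their stagewise mixture $\sigma$.

**Remark 1.** During training, the policies need only be evaluated at the sampled signals. This takes $O(nAK^2)$ evaluations of $Y$ per stage and state, and acting on a new signal takes $O(AK)$ more. On an infinite state space, the same quantities can be computed by recursion, in time exponential in $H$.

**Why KL Regularization?** The policy $\pi_k$ is defined at every signal before trace $k$ is used at that stage. The sampled signal is therefore a fresh test point for it. The KL term makes the updates telescope, so one use of each trace suffices.

**Why Not Entropy Regularization Alone?** The intuition is as follows. In an empirical equilibrium at temperature $\tau$, one sampled signal can move the opponent's policy by about $1/(\tau K)$. The reply at that same signal then moves by about $1/(\tau^2K)$. Unsampled signals feel no such reaction, so the opponent adapts to behavior that will not occur on new inputs. The effect resembles the reaction term of Thouless et al. (1977). Suppressing it requires a high temperature, which causes a bias of order $H\tau$.

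**Main Theoretical Results.** The first two theorems determine the sample complexity of zero-sum games.

**Theorem 1.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\iota=3H\log A+\log(2n/\delta)$. Run Algorithm 1 with*
$$\beta=\varepsilon/12\quad\text{and}\quad K\ge1440\,\iota/\varepsilon^2.$$
*With probability at least $1-\delta$, $\operatorname{Reg}_i(\sigma)\le\varepsilon/2$ for every $i$. In a zero-sum game, $\operatorname{Gap}(\bar\pi^1,\bar\pi^2)\le\varepsilon$ on the same event.*

**Theorem 2.** *There is a universal $c_1>0$ with the following property. Fix $H,A_1,A_2$, $\varepsilon\in(0,1/12]$ and $\delta\in(0,1/4]$. A learner that achieves $\operatorname{Gap}\le\varepsilon$ with probability at least $1-\delta$ in every zero-sum game with these parameters needs*
$$K\ge c_1\,\frac{H\log A+\log(1/\delta)}{\varepsilon^2}.$$

**Remark 2.** A finite-horizon MDP with a generative model is the case $n=1$ in which $s_h^0$ lists one next state for each state-action pair. For per-step rewards in $[0,1]$, rescale by $H$ and take a union bound over initial states. For every $\varepsilon\le H$, Theorem 1 then gives a policy that is $\varepsilon$-optimal from all states using
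$$O\Big(\frac{H^3\log A+H^2\log(X/\delta)}{\varepsilon^2}\Big)$$
samples per stage, state and action. The factor $\log(X/\delta)$ multiplies only $H^2$.

**Remark 3.** Independence cannot be dropped. Let $H=n=1$, let $s^1$ be uniform on $2K$ points, and let $s^0$ be an unknown binary label of $s^1$. If the reward is for guessing the label, every learner has expected error at least $1/4$ under a uniformly random labeling.

We next define model-based planning for games with actions $\pm1$. The *empirical game* replaces each $p_h^i$ by its empirical law and keeps the inputs independent. Given a pair of policies, let $F_h^i(x,s)$ be half the difference between player $i$'s action values for $+1$ and $-1$ in that game. It is defined for every signal $s$, sampled or not.

Call $R:\mathbb R\to[-1,1]$ a *response function* if it is odd, concave on $[0,\infty)$, and satisfies
$$\frac z{1+z}\le R(z)\le z\qquad(z\ge0).\tag{3}$$
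A *$\tau$-equilibrium* is a pair of policies whose mean actions equal $R(F_h^i(x,s)/\tau)$ everywhere. For $\tau=0$, the mean action is $\operatorname{sign}F_h^i(x,s)$, and is arbitrary when $F_h^i(x,s)=0$.

Shannon entropy gives $R=\tanh$. A quadratic regularizer gives the identity clipped to $[-1,1]$, and the log-barrier gives the inverse of $u\mapsto u/(1-u^2)$. All three are response functions. The next theorem holds whether or not continuation values include the regularization terms.

**Theorem 3.** *There are universal $c_2>0$ and $K_0$ with the following property. For every $H\ge1$ and $K\ge K_0$, there is a zero-sum game with three states, two actions per player and finite signal sets in which the following holds with probability at least $0.9$. For every response function and every $\tau\ge0$, every $\tau$-equilibrium of the empirical game satisfies*
$$\operatorname{Gap}\ge c_2\min\Big\{1,\Big(\frac{H^2}K\Big)^{1/3}\Big\}.$$
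*If $\tau\le K^{-1/2}$, and in particular if $\tau=0$, it satisfies $\operatorname{Gap}\ge c_2$.*

## 5 Proofs of the Main Results

**Notation.** For a bounded random variable $Y$, let $\mathcal M_\theta(Y)=\theta^{-1}\log\mathbb Ee^{\theta Y}$, with $\mathcal M_0(Y)=\mathbb EY$. We use the same notation for the law of $Y$. We write $\mathcal D_{>h}$ for the data of the stages after $h$, and define $\mathcal D_{\ge h}$ similarly. Expectations over plays of the game hold the data fixed. The lemmas below are proved in Appendices B and C.

### 5.1 Proof of Theorem 1 (Optimality of KL-Regularized Updates)

Assume $0<\beta\le1/12$. The first lemma exchanges a sample for the population at the cost of a shift in $\theta$. It plays the role that Bernstein's inequality and the total variance technique play in Azar et al. (2013).

**Lemma 1.** *Let $(\mathcal G_k)$ be a filtration. Let $\zeta_k\sim p$ be $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}$. Let $g_k$ be a $\mathcal G_{k-1}$-measurable function with values in $[0,1]$. Given all of these, let $\widehat P$ and $P$ be the laws of $g_\kappa(\zeta_\kappa)$ and $g_\kappa(\zeta')$, where $\kappa$ is uniform on $[K]$ and $\zeta'\sim p$ is fresh. For each $\theta\in\{-\beta,0,\beta\}$, there is $Z\ge0$ with $\mathbb Ee^Z\le2$ and*
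$$\mathcal M_\theta(P)\le\mathcal M_{\theta+\beta}(\widehat P)+\frac{12Z}{\beta K}.$$
*The same holds, for another such $Z$, with $P$ and $\widehat P$ interchanged.*

Three applications of Lemma 1 place $V_h^i$ between the value of any deviation and the value of $\sigma$.

**Lemma 2.** *Fix $i,h,x$. There are $Z_h(x),Z_h'(x)\ge0$, determined by $\mathcal D_{\ge h}$, whose exponentials have conditional mean at most $2A$ given $\mathcal D_{>h}$, such that*
$$\mathcal M_{-\beta}(Y_h^i\mid x,d,\sigma^{-i})\le V_h^i(x)+\frac{24Z_h(x)}{\beta K}\tag{4}$$
*for every map $d$ from player $i$'s signals to its actions, and*
$$V_h^i(x)\le\mathcal M_{2\beta}(Y_h^i\mid x,\sigma)+\frac{12Z_h'(x)}{\beta K}.\tag{5}$$

The errors may be large at some states, and a deviating player may steer toward those states. However, once the inputs of a play are fixed, only $A^H$ trajectories are available.

**Lemma 3.** *Let $Z_h(x)$ have the measurability and moment properties in Lemma 2. With probability at least $1-\delta/(2n)$, every joint policy, including any that depends on the data, satisfies $\mathbb E\sum_hZ_h(x_h)\le\iota$.*

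*Proof of Theorem 1.* Apply Lemma 3 to $Z$ and $Z'$ for each player. All $2n$ conclusions hold with probability at least $1-\delta$, and we work on this event. Fix $i$, and along a play set
$$M_h=\sum_{j<h}r_j^i+V_h^i(x_h).$$
Every operation that defines $V_h^i(x)$ is a mean. By induction,, $V_h^i(x)$ lies between $0$ and the supremum of the reward remaining from $(h,x)$. Hence $M_h\in[0,1]$. Also, $M_{h+1}-M_h=Y_h^i-V_h^i(x_h)$, and $M_{H+1}$ is the total reward.

Under a deviation $\mu$, (4) gives
$$\mathbb E[e^{-\beta M_{h+1}}\mid\text{past}]\ge e^{-\beta M_h}e^{-24Z_h(x_h)/K}\ge e^{-\beta M_h}-\frac{24Z_h(x_h)}K.$$
Sum over $h$ and use $1-\beta u\le e^{-\beta u}\le1-\beta u+\beta^2/2$ on $[0,1]$. This yields
$$J^i(\mu,\sigma^{-i})\le V_1^i(x_1)+\frac\beta2+\frac{24\iota}{\beta K}.$$

Under $\sigma$, (5) gives
$$\mathbb E[e^{2\beta M_{h+1}}\mid\text{past}]\ge e^{2\beta M_h}-\frac{24e^{2\beta}Z_h'(x_h)}K.$$
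Sum over $h$ and use $1+2\beta u\le e^{2\beta u}\le1+2\beta u+2\beta^2e^{2\beta}$. This yields
$$V_1^i(x_1)\le J^i(\sigma)+e^{2\beta}\Big(\beta+\frac{12\iota}{\beta K}\Big).$$

Since $e^{2\beta}\le1.2$,
$$\operatorname{Reg}_i(\sigma)\le2\beta+\frac{40\iota}{\beta K}\le\frac\varepsilon6+\frac\varepsilon3.$$
The zero-sum claim follows from (1). ∎

### 5.2 Proof of Theorem 2 (Minimax Lower Bound)

Assume $A_1\ge A_2$, and let $N=A_1^H$, so that $H\log A\le2\log N$. The state records player 1's actions, which select one of $N$ leaves. The last input $s_H^0$ contains an independent Bernoulli reward for each leaf. All earlier rewards are zero, and player 2 has no influence.

In game $j$, leaf $j$ has mean $1/2+3\varepsilon$ and the others have mean $1/2$. A policy with gap at most $\varepsilon$ selects leaf $j$ with probability at least $2/3$. Its most likely leaf therefore identifies $j$ with probability at least $1-\delta$.

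Compare with the game in which all means are $1/2$. The KL divergence of the data in game $j$ from the data in this game is at most $36K\varepsilon^2$. For uniform $j$, data processing gives
$$36K\varepsilon^2\ge\mathrm{kl}(3/4,1/N)\ge\tfrac16\log N,$$
where $\mathrm{kl}$ is the binary KL divergence. The last inequality is a direct calculation for $N=2$. For $N\ge3$, it follows from $\mathrm{kl}(3/4,1/N)\ge\frac34\log N-0.57$.

The divergence between games 1 and 2 is $3K\varepsilon\log\frac{1+6\varepsilon}{1-6\varepsilon}\le45K\varepsilon^2$. Fact 4 in Appendix A gives $45K\varepsilon^2\ge\log(1/(4\delta))$. Combining the two bounds proves the theorem. ∎

### 5.3 Proof of Theorem 3 (Suboptimality of Model-Based Planning)

**The game.** Let $\eta=10^{-6}$ and $\Delta=\min\{1,(H^2/K)^{1/3}\}$, and take a prime $p\ge K^2$. For $s=(s_0,s')$ and $t=(t_0,t')$ in $\mathcal S=\mathbb F_p\times\mathbb F_p^{2K}$, define
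$$\ell(s,t)=s_0+t_0+\langle s',t'\rangle\in\{0,\dots,p-1\},\qquad \varphi(s,t)=\frac{2\ell(s,t)+1-p}p.$$
If one argument is fixed and the other is uniform, then $\varphi$ is uniform on a symmetric $p$-point grid in $[-1,1]$. We call such a variable a *grid variable*.

At stage 1, player 2's signal $t$ is uniform on $\mathcal S$. With probability $\eta$, player 1's signal $s$ is *active* and uniform on $\mathcal S$. Otherwise it equals a special symbol $\bot$. Let $a_h,b_h\in\{\pm1\}$ be the two players' actions. Player 1's total reward is $(3+U)/6$, where
$$U=\begin{cases}a_1b_1+(1+a_1)\,b_1\,\varphi(s,t)&\text{if $s$ is active},\\ (\Delta/H)\sum_{h=1}^Ha_h&\text{if }s=\bot.\end{cases}$$

In the active case, the reward is paid at stage 1, and player 2 gets its complement to $1$. Otherwise player 1 gets $(3+\Delta a_h)/(6H)$ at each stage, and player 2 gets its complement to $1/H$. After stage 1, the state records only whether $s$ was active. Transitions do not depend on actions, so continuation values cancel from every $F_h^i$.

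From now on, we measure gaps and temperatures in the units of $U$. This multiplies both by $6$.

**The true gap.** Let $a(s)$ and $b(t)$ be the mean actions at stage 1, and let $a^*$ and $b^*$ be their averages over $\mathcal S$. Let $a^\bot$ be player 1's mean action after $\bot$, averaged over the stages. Since $\varphi$ has mean zero in each argument, deviations that are constant on $\mathcal S$ give
$$\operatorname{Gap}\ge\eta(|a^*|+|b^*|)+(1-\eta)\Delta(1-a^\bot).\tag{6}$$

**The empirical game.** Let $s_1,\dots,s_m$ be player 1's active samples, and let $t_1,\dots,t_K$ be player 2's samples. Define
$$\hat a=\frac1K\sum_{i=1}^ma(s_i),\qquad \hat b=\frac1K\sum_{j=1}^Kb(t_j),\qquad z_i=1+a(s_i).$$
Every $\tau$-equilibrium satisfies $a(s)=R(F(s)/\tau)$ and $b(t)=-R(G(t)/\tau)$ on $\mathcal S$, with the sign convention at $\tau=0$, where
$$F(s)=\hat b+\frac1K\sum_jb(t_j)\varphi(s,t_j),\qquad G(t)=\hat a+\frac1K\sum_iz_i\varphi(s_i,t).\tag{7}$$

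The next lemma shows that player 1 cannot make $G$ small on all of the sampled signals.

**Lemma 4.** *Let $\mathcal E$ be the event that $\eta K/2\le m\le2\eta K$, that each of the families $(s_i')$ and $(t_j')$ is linearly independent, and that*
$$\frac1K\sum_{j=1}^K\Big|w_0+\sum_{i=1}^mw_i\varphi(s_i,t_j)\Big|\ge\frac{\|w\|_2}{16}\qquad\text{for all }w\in\mathbb R^{m+1}.$$
*For all sufficiently large $K$, $\mathbb P(\mathcal E)\ge0.9$.*

This forces one of the constant terms in (7) away from zero. Write $\rho=\tau+K^{-1/2}$ and $c_0=\sqrt\eta/32$.

**Lemma 5.** *For all sufficiently large $K$, on $\mathcal E$, every $\tau$-equilibrium satisfies $|\hat b|+\tau|\hat a|\ge c_0^2/(K\rho)$.*

At a fresh signal, the sums in (7) are symmetric noise, so they cannot cancel this imbalance.

**Lemma 6.** *Let $W$ be a linear combination of at most $K$ independent grid variables, with coefficients in $[-2/K,2/K]$. If $|d|\ge4/p$, then*
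$$\Big|\mathbb E\,R\Big(\frac{d+W}\tau\Big)\Big|\ge\frac12\min\Big\{1,\frac{|d|}{8\rho}\Big\}.$$
*For $\tau=0$, this holds with any tie-breaking.*

*Proof of Theorem 3.* We work on $\mathcal E$, which does not depend on $R$ or $\tau$. Suppose first that $\tau\le2$. By Lemma 5,
$$\max\{|\hat a|,|\hat b|\}\ge\frac{c_0^2}{3K\rho}\ge\frac4p$$
for large $K$. By linear independence, $(\varphi(s,t_j))_j$ are independent grid variables when $s$ is uniform on $\mathcal S$. The same holds for $(\varphi(s_i,t))_i$ when $t$ is uniform. Lemma 6, (6) and (7) now give
$$\operatorname{Gap}\ge\frac{\eta c_0^2}{48K\rho^2}=\frac{\eta c_0^2}{48(1+\tau\sqrt K)^2}.\tag{8}$$
This proves the second claim, whose condition reads $\tau\le6K^{-1/2}$ in the present units.

For the first claim, there are two cases.

- If $\tau<2\Delta/H$, then (8) applies. Since $\Delta^3\le H^2/K$, we have $\tau\sqrt K\le2\Delta^{-1/2}$. Hence $\operatorname{Gap}\ge\eta c_0^2\Delta/432$.
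- If $\tau\ge2\Delta/H$, then (3) gives $a^\bot=R(\Delta/(H\tau))\le1/2$. Hence (6) gives $\operatorname{Gap}\ge\Delta/4$. ∎

## 6 Conclusion

We determined the number of input traces needed to solve a zero-sum Markov game with independent private signals. KL-regularized value iteration attains it at every accuracy. Solving the empirical game fails, and adding entropy at the best temperature still loses a factor of order $H/\varepsilon$.

The results have three limits. Theorem 3 concerns equilibria of the empirical game at a common temperature, not every possible use of a model. Theorem 1 is a statistical guarantee and does not make large games computationally tractable. Finally, our horizon is finite, so we do not settle the range of $\varepsilon$ for the discounted algorithm of Kozuno et al. (2022).

# Appendix

## A Tools from Probability Theory

**Fact 1 (Khintchine).** For independent uniform signs $\epsilon_i$, $\mathbb E|\sum_i\epsilon_iw_i|\ge\|w\|_2/2$.

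**Fact 2 (Symmetrization and contraction; Ledoux and Talagrand, 1991).** For i.i.d. vectors $T_1,\dots,T_K\in[-1,1]^d$,
$$\mathbb E\sup_{\|w\|_2\le1}\Big(\mathbb E|\langle T_1,w\rangle|-\frac1K\sum_j|\langle T_j,w\rangle|\Big)\le2\,\mathbb E\Big\|\frac1K\sum_j\epsilon_jT_j\Big\|_2\le2\sqrt{\frac dK}.$$

**Fact 3 (Wintner, 1938).** Call a symmetric variable $S$ unimodal if $u\mapsto\mathbb P(|S|<u)$ is concave on $(0,\infty)$. A sum of independent symmetric unimodal variables is symmetric and unimodal.

**Fact 4 (Bretagnolle–Huber).** For any event $B$, $P(B)+Q(B^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

## B Proof of Lemmas for Theorem 1

### B.1 Proof of Lemma 1 (Comparison of Exponential Means)

We use the exponential inequality for conditionally symmetric variables of de la Peña (1999). Let $\psi_t(z)=(e^{tz}-1)/t$, with $\psi_0(z)=z$. Set $\theta'=\theta+\beta/2$, $\lambda=\beta/8$ and $B=e^{2\beta}$. Note that $B^4\le2$. Writing $\mathbb E'$ for expectation over $\zeta'$, define
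$$D_k=\psi_{\theta'}(g_k(\zeta'))-\psi_{\theta'}(g_k(\zeta_k)),\qquad Z_0=\sum_{k=1}^K\mathbb E'\Big[\lambda D_k-\frac{\lambda^2D_k^2}2\Big].$$
Given $\mathcal G_{k-1}$, the variable $D_k$ is symmetric. By Jensen's inequality, the exponential of the $k$-th summand has conditional mean at most
$$\mathbb E\big[\cosh(\lambda D_k)e^{-\lambda^2D_k^2/2}\mid\mathcal G_{k-1}\big]\le1.$$
Thus $\mathbb Ee^{Z_0}\le1$, and $Z=\max\{Z_0,0\}$ satisfies $\mathbb Ee^Z\le2$.

For $|z|\le1$ and $|t|\le2\beta$,
$$\partial_t\psi_t(z)=\int_0^zue^{tu}\,du\ge\frac{z^2}{2B}.$$
Put $y=g_k(\zeta_k)$ and $y'=g_k(\zeta')$. For every $c\in[0,1]$, it follows that
$$\begin{aligned}\psi_\theta(y'-c)-\psi_{\theta+\beta}(y-c)&\le e^{-\theta'c}D_k-\frac\beta{4B}\big((y'-c)^2+(y-c)^2\big)\\&\le e^{-\theta'c}\Big(D_k-\frac{\beta D_k^2}{8B^4}\Big)\\&\le e^{-\theta'c}\Big(D_k-\frac{\lambda D_k^2}2\Big).\end{aligned}$$
The second line uses $(y'-c)^2+(y-c)^2\ge(y'-y)^2/2\ge D_k^2/(2B^2)$.

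This holds for all $c$ at once, so we may take $c=\mathcal M_{\theta+\beta}(\widehat P)$. Averaging over $k$ and $\zeta'$ makes the second term on the left vanish, and gives
$$\psi_\theta\big(\mathcal M_\theta(P)-c\big)\le\frac{8BZ}{\beta K}.$$
Since $z\le B\psi_\theta(z)$ on $[0,1]$ and $8B^2\le12$, the first claim follows. For the second, exchange $y$ with $y'$ and replace $D_k$ by $-D_k$. ∎

### B.2 Proof of Lemma 2 (One-Stage Error Bounds)

We condition on $\mathcal D_{>h}$, which fixes $Y=Y_h^i\in[0,1]$. We omit $h$ and $x$, and omit the superscript $i$ on $q,v,V$.

**Bound for a deviation.** Fix a signal $s$ and an action $a$. Since $\pi_k$ is determined before $\xi_k$ is used, we can write $q_k(s,a)=g_k(\xi_k^{-i})$ with $g_k$ as in Lemma 1. The law $P$ is that of $Y$ given $(s,a)$, after averaging over the opponents' action randomization. Jensen's inequality and Lemma 1 with $\theta=-\beta$ give
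$$\mathcal M_{-\beta}(Y\mid s,a,\sigma^{-i})\le\mathcal M_{-\beta}(P)\le\frac1K\sum_kq_k(s,a)+\frac{12Z_{s,a}}{\beta K}.\tag{9}$$
The formula in Section B.1 makes $Z_{s,a}$ jointly measurable in $s$ and the data. Next, (2) telescopes:
$$\sum_k\big(q_k(s,a)-v_k(s)\big)=\frac1\beta\log\frac{\pi^i_{K+1}(a|s)}{\pi^i_1(a|s)}\le\frac{\log A_i}\beta.\tag{10}$$

The function $v_k(\cdot)$ is determined by $\xi_1,\dots,\xi_{k-1}$ and $\xi_k^{-i}$, all of which are independent of $s_k^i$. Let these variables generate $\mathcal G_{k-1}$. Lemma 1 with $\theta=0$ and $\zeta_k=s_k^i$ gives
$$\frac1K\sum_k\mathbb E_sv_k(s)\le V+\frac{12Z_*}{\beta K},\tag{11}$$
where $\mathbb E_s$ integrates over $s\sim p_h^i$.

By Jensen's inequality,
$$\mathcal M_{-\beta}(Y\mid d,\sigma^{-i})\le\mathbb E_s\mathcal M_{-\beta}(Y\mid s,d(s),\sigma^{-i}).$$
Combining this with (9)–(11) proves (4) for all $d$, with
$$Z_h(x)=\tfrac12\Big(Z_*+\mathbb E_s\max_aZ_{s,a}+\log A_i\Big).$$
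Jensen's inequality also gives $\mathbb E\exp(\mathbb E_s\max_aZ_{s,a})\le2A_i$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{Z_h(x)}\le(2\cdot2A_i\cdot A_i)^{1/2}\le2A$.

**Bound for the learned policy.** Write $v_k(s_k^i)=g_k(\xi_k)$, where $g_k(\xi)$ is the same backup computed from $\pi_k$ and the input $\xi$. Then $V=\mathcal M_\beta(\widehat P)$. The second claim of Lemma 1 gives
$$V\le\mathcal M_{2\beta}(P)+\frac{12Z_h'(x)}{\beta K}.$$
By Jensen's inequality, $e^{2\beta g_k(\xi)}$ is at most the mean of $e^{2\beta Y}$ when the input is $\xi$ and the players follow $\pi_k$. Hence $\mathcal M_{2\beta}(P)\le\mathcal M_{2\beta}(Y\mid\sigma)$, which proves (5). ∎

### B.3 Proof of Lemma 3 (Error Accumulation)

Let $\xi'$ be a fresh trace. Together with a sequence $\mathbf a_{1:H}$ of joint actions, it determines states $x_h(\xi',\mathbf a_{1:H})$. Every joint policy satisfies
$$\mathbb E\sum_hZ_h(x_h)\le S:=\mathbb E_{\xi'}\max_{\mathbf a_{1:H}}\sum_hZ_h\big(x_h(\xi',\mathbf a_{1:H})\big).$$
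For fixed $\xi'$ and $\mathbf a_{1:H}$, these states do not depend on the data. Integrating out the data of stages $1,\dots,H$ in that order shows that the exponential of the sum has mean at most $(2A)^H$.

By Jensen's inequality, and bounding the maximum of the exponentials by their sum,
$$\mathbb E_{\rm data}e^S\le A^H(2A)^H\le A^{3H}.$$
Markov's inequality gives $\mathbb P(S>\iota)\le\delta/(2n)$. ∎

## C Proof of Lemmas for Theorem 3

### C.1 Proof of Lemma 4 (Geometry of the Sample)

The condition on $m$ fails with probability $o(1)$ as $K\to\infty$. Each linear independence condition fails with probability at most $Kp^{-K}$.

Condition on player 1's samples, and suppose they satisfy their two conditions. The vectors
$$T_j=(1,\varphi(s_1,t_j),\dots,\varphi(s_m,t_j))$$
are then i.i.d., and their last $m$ coordinates are independent grid variables. A grid variable satisfies
$$\mathbb E|\varphi|\ge\mathbb E\varphi^2=\frac{p^2-1}{3p^2}\ge\frac14.$$
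By symmetry, attaching a random sign to the first coordinate does not change $\mathbb E|\langle T_1,w\rangle|$. Jensen's inequality over the magnitudes of the coordinates and Fact 1 then give $\mathbb E|\langle T_1,w\rangle|\ge\|w\|_2/8$.

For $K\ge1/\eta$, we have $m+1\le3\eta K$. The supremum in Fact 2 is nonnegative. By Markov's inequality, it exceeds $1/16$ with probability at most $32\sqrt{3\eta}<0.06$. Adding the failure probabilities proves the lemma. ∎

### C.2 Proof of Lemma 5 (Imbalance of Empirical Equilibria)

Apply the inequality in $\mathcal E$ to $w=(\hat a,z_1/K,\dots,z_m/K)$. Since $z_i^2\ge1+2a(s_i)$,
$$K^2\|w\|_2^2\ge(K\hat a)^2+2K\hat a+m\ge m-1\ge\frac{\eta K}4$$
for large $K$. Therefore,
$$L:=\frac1K\sum_j|G(t_j)|\ge\frac{c_0}{\sqrt K}.$$
The lower bound in (3) and the convexity of $u\mapsto u^2/(\tau+u)$ give
$$D:=-\frac1K\sum_jb(t_j)G(t_j)\ge\frac{L^2}{\tau+L}\ge\frac{c_0^2}{K\rho}.\tag{12}$$
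For $\tau=0$, this holds because $D=L$.

Expanding (7) and exchanging the two sums yields the identity
$$\frac1K\sum_iz_iF(s_i)=\frac1K\sum_jb(t_j)\Big(\frac mK+G(t_j)\Big)=\frac mK\hat b-D.\tag{13}$$

We claim that $z_iF(s_i)\ge\tau a(s_i)$ for every $i$. For $\tau>0$ and $u=|F(s_i)|/\tau$, the claim reads $(1+R(u))u\ge R(u)$ when $F(s_i)\ge0$. It reads $(1-R(u))u\le R(u)$ when $F(s_i)<0$. Both follow from (3). For $\tau=0$, it reads $F(s_i)+|F(s_i)|\ge0$.

The left side of (13) is thus at least $\tau\hat a$. Since $m\le K$, we obtain $D\le|\hat b|+\tau|\hat a|$, and (12) completes the proof. ∎

### C.3 Proof of Lemma 6 (Response to a Fresh Signal)

By symmetry, assume $d>0$. Add an independent uniform variable on $[-1/p,1/p]$ to each grid variable, making it uniform on $[-1,1]$. The resulting sum $\widetilde W$ has variance at most $4/K$ and satisfies $|\widetilde W-W|\le2/p\le d/2$.

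A response function is nondecreasing and continuous, and tends to $1$ at infinity. Hence there is a symmetric variable $\Lambda$, independent of $\widetilde W$, with $\mathbb P(|\Lambda|<u)=R(u)$ for $u\ge0$. It is unimodal, and $R(z)=\mathbb E\operatorname{sign}(z+\Lambda)$. Let $S=\widetilde W+\tau\Lambda$. Monotonicity and symmetry give
$$\mathbb E\,R\Big(\frac{d+W}\tau\Big)\ge2\,\mathbb P(S>-d/2)-1=\mathbb P(|S|<d/2).$$
This also holds for $\tau=0$ with any tie-breaking.

Chebyshev's inequality gives $\mathbb P(|\widetilde W|\ge4/\sqrt K)\le1/4$, and (3) gives $\mathbb P(|\Lambda|>4)\le1/5$. Thus $\mathbb P(|S|<4\rho)\ge1/2$. By Fact 3, $u\mapsto\mathbb P(|S|<u)$ is concave, so
$$\mathbb P(|S|<d/2)\ge\frac12\min\Big\{1,\frac d{8\rho}\Big\}.\qquad∎$$
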